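# Orbit Oracles: Complete Path Representations from Few Cache Look-ups

Claude

*Autonomous unpublished manuscript*

## Abstract

A path predictor can encode its graph once and reuse the result, or it can mark each query path and encode the graph again. For Weisfeiler–Leman caches, selecting or jointly reading the cached states is strictly weaker than marking. We show that a compressed cache can determine every query up to isomorphism while only a small part of it is read.

Our main result is a cell-probe data structure for arbitrary permutation groups. For every group of degree $n$ and every $K\le n$, a table of $O(nK\log^4 n)$ bits yields a canonical orbit representative of any tuple of length $k\le K$ after $(k\log n)^{O(1)}$ adaptive look-ups. For general groups, the table size is optimal up to the logarithmic factor. Applied to automorphism groups, it gives an exactly invariant and complete representation of paths in every graph, with $O(K\log^4 n)$ cached bits per vertex and one code for the isomorphism class of the graph.

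These bounds do not charge for encoding or for computation between look-ups. For groups with block forests of bounded branching, which covers graphs with bounded color classes, the query time is also $(k\log n)^{O(1)}$. The cache breaks the symmetry of the graph, and this is necessary. An equivariant cache of any fixed order $r$ needs $\Omega(n/(r\log n))$ look-ups to match marking on some paths of length $O(r\log n)$.

## 1 Introduction

When many predictions concern paths in the same graph, it is natural to process the graph once. The stored result should be small, and each query should touch little of it. The representation of a query should also be *invariant*, so that isomorphic inputs receive the same value, and *complete*, so that other inputs receive different values.

Any three of these four requirements are easy to meet. A table of all paths is complete, invariant and quick to read, but it is enormous. A generating set of the automorphism group is compact, but the usual algorithms read whole permutations. Canonical vertex names are compact and local, but they separate paths that differ by an automorphism. Names of vertex orbits are invariant, but they forget how the vertices of a path relate to each other.

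This article addresses two questions. Can one cache meet all four requirements on every graph? If so, what prevents the usual graph encodings from doing it?

**Marking and reusable encodings.**
The labeling trick marks the query vertices before encoding and therefore needs a new encoding for each query (Zhang et al., 2021). Guichaoua and Laine (2026) compare marking with two ways of reading a reusable table of stable two-dimensional folklore Weisfeiler–Leman (2-FWL) colors. *Selection* reads the $k^2$ pairs on the path. *Joint reading* uses all $kn$ pairs between the path and the graph. They prove that selection is strictly weaker than joint reading, which is strictly weaker than marking. They also ask whether reusable models can keep their performance with compressed caches and cheaper encoding. We treat the compression part of this question at the level of distinguishing power.

Compact vertex sketches already estimate particular structural features of links (Chamberlain et al., 2023). Srinivasan and Ribeiro (2020) express most-expressive representations of vertex sets as expectations over random vertex embeddings, which may break symmetry. Our representation is exact from a single cache, with bounds on both its size and the number of cells read.

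**Orbits of tuples.**
Canonical images of tuples are classically computed with stabilizer chains and base change (Sims, 1970; Cooperman and Finkelstein, 1992; Seress, 2003). These methods handle entire permutations, so their worst-case cost per query is at least linear in the degree. To our knowledge, no earlier data structure of near-linear size answers such queries with polylogarithmically many probes for all groups, even for pairs.

Several of our tools come from this literature. Block forests, short normal series with semisimple factors, and a separate treatment of large alternating factors appear in the parallel algorithms of Babai, Luks and Seress (1987). Short transversals obtained by doubling go back to Babai and Szemerédi (1984). We also use the Unaffected Stabilizer Theorem of Babai (2016). The new steps are a retraction that removes large alternating factors without changing the orbits of short tuples, and a procedure that builds a stabilizer chain for the query while evaluating permutations at only a few points.

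**Contributions.**

1. **An orbit oracle for every permutation group.** A table of $O(nK\log^4n)$ bits gives canonical representatives of tuples of length $k\le K$ with $(k\log n)^{O(1)}$ look-ups (Theorem 1). The proof uses the classification of finite simple groups. For block forests of bounded branching, the same type of bound holds for running time, and preprocessing takes randomized polynomial time (Theorem 2).

2. **Complete path profiles from a reusable cache.** On every graph, the oracle and a code for the graph determine exactly the isomorphism type of a graph–path input (Theorem 3). This profile determines every invariant obtained by marking.

3. **Lower bounds.** Equivariant caches of fixed order need nearly linearly many look-ups to match marking on some paths of logarithmic length (Theorem 4). For general groups, the oracle's size cannot be reduced below $\Omega(nK)$ bits when $2\le K\le n/4$ (Proposition 5).

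## 2 Caches and Path Readers

**Graphs and path queries.**
A graph $G$ has vertex set $[n]$, with $n\ge2$, and arbitrary features on its vertices and ordered pairs. Isomorphisms preserve features exactly. A query is a sequence $P\in[n]^k$ with $k\le K$, where $K\le n$ is fixed before encoding. Vertices may repeat, and consecutive vertices need not be adjacent. The *kernel* of a profile is the set of pairs of inputs on which it agrees.

We write $\Psi_{\rm ST}$, $\Gamma$ and $\Psi_{\rm PM}$ for the selected, joint and marked profiles of Guichaoua and Laine (2026). Only the last enters our proofs. To compute it, give each vertex the set of its positions in $P$ as an extra feature and run 2-FWL to stabilization. Then record $n$, $k$ and the diagonal colors along $P$.

**Adaptive reading.**
A *cache* is an array of cells that depends on the graph and on $K$, but not on the query. Each cell has $O(\log n)$ bits. A *reader* receives $n$, $K$ and $P$, and looks up cells one at a time. Each address may depend on the earlier answers. The same reader serves all graphs. Unless running time is mentioned, we count only look-ups, as in the cell-probe model (Yao, 1981).

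**Equivariant caches.**
An *equivariant cache of order $r$* assigns to each graph an array $C_G$ indexed by $[n]^r$, with
$$C_{\sigma G}(\sigma u)=C_G(u)$$
for every relabeling $\sigma$ and every $u\in[n]^r$. Here we allow entries of unlimited size and any encoding algorithm. The stable 2-FWL table is an example of order two.

**Orbit oracles.**
Let $H\le\operatorname{Sym}(\Omega)$, with $\Omega=[n]$, act coordinatewise on tuples. A *canonical map* $\kappa$ satisfies
$$\kappa(p)\in Hp,\qquad \kappa(hp)=\kappa(p)\quad(h\in H).$$
Thus $\kappa(p)=\kappa(q)$ exactly when $p$ and $q$ lie in one orbit. An *orbit oracle* is a table from which a reader, independent of $H$, evaluates a canonical map on all tuples of length at most $K$.

## 3 Expressivity of Adaptive Reading

### 3.1 Orbit oracles

**Theorem 1 (Orbit oracle).** *There is a deterministic reader with the following property. For every permutation group of degree $n\ge2$ and every $1\le K\le n$, some table of $O(nK\log^4n)$ bits lets it evaluate a canonical map on each tuple of length $k\le K$ with $O(k^8\log^{15}n)$ look-ups.*

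We have not optimized the exponents.

The construction uses a *block forest*. On each orbit, choose a maximal chain of invariant partitions, from the whole orbit down to the singletons. The blocks are the nodes, and inclusion defines the trees. The forest has at most $2n$ nodes and depth at most $\log_2n$. The stabilizer of an internal node $v$ induces a primitive group $Q_v$ on the children of $v$.

*Proof sketch.* The group has a normal series of length $O(\log n)$ whose factors, called layers, are direct products of simple groups. For each layer we store $O(K\log^2n)$ elements. Short words in these elements reproduce the orbits of the layer on all queries.

A point depends on only logarithmically many coordinates of a large alternating factor. The reader moves the coordinates used by the query into a fixed small set. The stabilizer of that set still realizes all equivalences between the resulting queries, and it acts on them without large alternating factors. Each primitive group $Q_v$ can then be named, and its elements identified, with few look-ups.

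The reader next follows the paths from the roots to the query points and stabilizes one node at a time. Ordinary stabilizer generators would have word lengths that multiply at every step. We prevent this growth by rewriting each new element with one short word per layer. Rewriting may change the permutation. It preserves the action on the nodes already fixed and the coordinate in the leading layer, and these are all that the next step needs. Full proofs are in Appendices A and B. ∎

**Theorem 2 (Running time for bounded branching).** *Fix $\Delta$. Suppose that $H$ has a block forest in which every node has at most $\Delta$ children. Then Theorem 1 holds with a reader that runs in time $(k\log n)^{O(1)}$ on a word RAM. Given the forest and generators of $H$, a randomized polynomial-time algorithm builds a correct table with probability at least $1-1/n$. Constants may depend on $\Delta$.*

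The hypothesis holds for all $2$-groups. It also holds for the automorphism group of any graph in which at most $\Delta$ vertices share each vertex feature. The proof is in Appendix B.4.

### 3.2 Complete path profiles

Fix a representative $G^\circ$ of each isomorphism class of graphs, and an oracle $\kappa$ for $\operatorname{Aut}(G^\circ)$. To encode $G$, choose any isomorphism $\lambda:G\to G^\circ$. Store $\lambda$ and the oracle table, and define
$$\Psi_{\rm orb}(G,P)=\bigl(G^\circ,\ \kappa(\lambda P)\bigr).$$
The first component does not depend on the query. For a collection with $M$ isomorphism classes of graphs, it can be stored as a code of $\lceil\log_2M\rceil$ bits.

**Theorem 3 (Completeness of a reusable cache).** *Apart from the graph code, this cache has $O(K\log^4n)$ bits per vertex, and $\kappa(\lambda P)$ is obtained with $(k\log n)^{O(1)}$ look-ups. For queries of length at most $K$, and for all choices of the isomorphisms,*
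$$\Psi_{\rm orb}(G,P)=\Psi_{\rm orb}(G',P')\iff(G,P)\cong(G',P').$$
*Every invariant prediction is therefore a function of $\Psi_{\rm orb}$. In particular,*
$$\ker\Psi_{\rm orb}\subseteq\ker\Psi_{\rm PM}\subseteq\ker\Gamma\subseteq\ker\Psi_{\rm ST}.$$

*Proof.* The reader obtains $\lambda P$ with $k$ look-ups and applies Theorem 1. The two inputs are isomorphic exactly when their graphs have the same representative $G^\circ$ and an automorphism of $G^\circ$ carries $\lambda P$ to $\lambda'P'$. This is equality of the profiles. The first inclusion follows because $\Psi_{\rm PM}$ is invariant. The other two are due to Guichaoua and Laine (2026). ∎

*Remark (Marked states).* If $k+2\le K$, apply the reader to $(P,u,v)$. The resulting profile determines the state at $(u,v)$ of every equivariant network run on the graph marked by $P$. This is a statement about information. It does not bound the complexity of the readout for a particular target.

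### 3.3 Sharpness of the construction

The cache of Theorem 3 is not equivariant, because $\lambda$ gives different names to symmetric vertices. The reader removes this dependence. Requiring equivariance of the cache itself has a large cost.

**Theorem 4 (Equivariant caches need nearly linear reading).** *There is an absolute constant $c>0$ with the following property. For every fixed $r\ge1$ and infinitely many $n$, there are a family of graphs on $[n]$, a common simple path $P$ of length $O(r\log n)$, and a binary label determined by $\Psi_{\rm PM}(G,P)$, such that:*

1. *at most four vertices of a graph share any vertex feature;*
2. *for every equivariant cache of order $r$, every randomized reader making at most $cn/(r\log n)$ look-ups predicts the label of a uniformly random member with probability exactly $1/2$.*

*Proof sketch.* The graphs encode a chain of parity equations, with gadgets in the style of Cai, Fürer and Immerman (1992). The marks determine the variables one after another, so they reveal the sum of all right-hand sides. We choose the equations so that an equivariant entry depends on only $O(r\log n)$ right-hand sides. Appendix C gives the details. ∎

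On this family, Theorems 2 and 3 give a complete profile in time $(\log n)^{O(1)}$. The gap between the two kinds of cache is thus from polylogarithmic to nearly linear.

**Proposition 5 (Table size).** *Let $n$ be even and $2\le K\le n/4$. Any orbit oracle that serves all permutation groups of degree $n$ needs tables of at least $(K-1)n/4$ bits, however many look-ups it makes.*

The proof is also in Appendix C. The bound concerns general groups; we do not claim it for automorphism groups of $n$-vertex graphs.

## 4 Conclusion and Open Questions

Encoding a graph again for every query is not necessary for distinguishing power. For paths of polylogarithmic length, a cache of near-linear size gives a complete invariant after polylogarithmically many look-ups. No equivariant cache of fixed order can do this. The underlying oracle applies to every permutation group.

Two questions remain. Can the reader be restricted to selection, so that it sees only $(K\log n)^{O(1)}$ bits attached to each query vertex? Can its running time be made $(k\log n)^{O(1)}$ for all groups? We also leave aside the cost of encoding general graphs. Computing a complete profile includes deciding graph isomorphism, and our results give no subcubic encoder.

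## References

- L. Babai (2016). Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2.
- L. Babai, W. M. Kantor and A. Lubotzky (1989). Small-diameter Cayley graphs for finite simple groups. *European J. Combin.* 10.
- L. Babai, E. M. Luks and Á. Seress (1987). Permutation groups in NC. *STOC*.
- L. Babai and E. Szemerédi (1984). On the complexity of matrix group problems I. *FOCS*.
- J.-Y. Cai, M. Fürer and N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- B. P. Chamberlain et al. (2023). Graph neural networks for link prediction with subgraph sketching. *ICLR*.
- A. Clementi, A. Monti and R. Silvestri (2001). Selective families, superimposed codes, and broadcasting on unknown radio networks. *SODA*.
- G. Cooperman and L. Finkelstein (1992). A fast cyclic base change for permutation groups. *ISSAC*.
- J. D. Dixon and B. Mortimer (1996). *Permutation Groups*. Springer.
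- S. P. Glasby, C. E. Praeger, K. Rosa and G. Verret (2018). Bounding the composition length of primitive permutation groups and completely reducible linear groups. arXiv:1712.05520.
- G. Guichaoua and E. Laine (2026). StrikeTwice: Reusable graph representations for path prediction. arXiv:2611.35308.
- W. Kimmerle, R. Lyons, R. Sandling and D. N. Teague (1990). Composition factors from the group ring and Artin's theorem on orders of simple groups. *Proc. London Math. Soc.* 60.
- A. Maróti (2002). On the orders of primitive groups. *J. Algebra* 258.
- L. Pyber and A. Shalev (1997). Asymptotic results for primitive permutation groups. *J. Algebra* 188.
- Á. Seress (2003). *Permutation Group Algorithms*. Cambridge University Press.
- C. C. Sims (1970). Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*.
- B. Srinivasan and B. Ribeiro (2020). On the equivalence between positional node embeddings and structural graph representations. *ICLR*.
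- A. C. Yao (1981). Should tables be sorted? *J. ACM* 28.
- M. Zhang, P. Li, Y. Xia, K. Wang and L. Jin (2021). Labeling trick: A theory of using graph neural networks for multi-node representation learning. *NeurIPS*.

## A Group-Theoretic Tools

Groups act on the left, and $\ell=\lceil\log_2n\rceil$. A finite group is *$B$-small* if every composition factor has order at most $2^B$. This property passes to subgroups and quotients.

### A.1 Cited results

- **(F1)** A primitive group of degree $m$ has composition length at most $\frac83\log_2m-\frac43$ (Glasby et al., 2018, Theorem 1.3). We use the bound $3\log_2m$.
- **(F2)** The group $S_m$ has $2^{O(\log^2m)}$ conjugacy classes of primitive subgroups (Pyber and Shalev, 1997).
- **(F3)** A primitive group of degree $m$ has order $2^{O(\log^2m)}$, or it lies between $(A_a)^s$ and $S_a\wr S_s$ for some $a$ and some $s\le\log_2m$ (Maróti, 2002).
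- **(F4)** Every nonabelian finite simple group $T$ has a set of at most seven generators in which each element is a word of length $O(\log|T|)$ (Babai, Kantor and Lubotzky, 1989). At most two finite simple groups have any given order (Kimmerle et al., 1990).
- **(F5)** Let $m\ge3\ell+10$, and let $X\le A_m$ have index at most $2^\ell$. There is a set $S\subseteq[m]$ with $|S|\le\ell$ such that $X$ preserves $S$ and contains $\operatorname{Alt}([m]\setminus S)$. This is Theorem 5.2A of Dixon and Mortimer (1996) with parameter $\ell+1$; the bounds exclude its exceptional cases. The set $S$ is unique, since its complement is the largest orbit of $X$.
- **(F6)** Let $X$ have degree at most $n$, and let $\psi:X\to A_m$ be onto, with $m>\max\{8,2+\log_2n\}$. If $\psi(X_z)=A_m$ for each point $z$ of a set $Z$, then $\psi$ maps the pointwise stabilizer of $Z$ onto $A_m$ (Babai, 2016, Theorem 1.3.1(a)).

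We also use an elementary observation.

**(∗)** Let $X$ and $X'$ be normal subgroups of the domain of a homomorphism $\psi$. If $\psi(X)$ and $\psi(X')$ both contain a nonabelian simple group $T$, then so does $\psi(X\cap X')$. Indeed, $[X,X']\le X\cap X'$ and $[T,T]=T$.

### A.2 Layers

**Lemma A.1.** *Let $H\le\operatorname{Sym}(\Omega)$ with $|\Omega|\le n$.*

*(a) There is a series $H=N_0\ge\dots\ge N_d=1$ of normal subgroups of $H$, with $d\le3\ell$, whose factors are direct products of simple groups.*

*(b) Every composition factor of $H$ is alternating or has order $2^{O(\ell^2)}$.*

*(c) If $H$ is transitive, at most $3\log_2|\Omega|$ of its normal subgroups have a nonabelian simple quotient.*

*Proof.* Fix a block forest, and let $m_v$ be the number of children of $v$. Along a path from a root to a leaf, the product of the $m_v$ is the size of the orbit.

(a) Let $J(X)$ be the intersection of the maximal normal subgroups of $X$, with $J(1)=1$. It is the least normal subgroup whose quotient is a direct product of simple groups. Such products are closed under quotients, so every surjection $X\to X'$ maps $J(X)$ onto $J(X')$. Put $N_{j+1}=J(N_j)$.

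Suppose $N_j$ fixes all nodes at one depth of a tree, and let $v$ be one of them. On the children of $v$, the group $N_j$ induces a normal subgroup of $Q_v$. By (F1), its composition length is at most $3\log_2m_v$. Each application of $J$ lowers this length until it is zero. Hence the next depth is fixed after at most $3\log_2m_v$ further steps. Summing over the depths gives $d\le3\ell$.

(b) Process the internal nodes, with parents before children. At each node $v$, replace the current subgroup by its kernel on the children of $v$. This gives a subnormal series of $H$ whose factors are subnormal subgroups of the groups $Q_v$. Every composition factor of $H$ is thus a composition factor of some $Q_v$. Apply (F3), noting that $2^ss!=2^{O(\ell^2)}$ for $s\le\ell$.

(c) Let $M_i$ be the kernel of $H$ on the nodes of depth $i$. Fix a path $v_0,v_1,\dots$ from the root to a leaf. Let $\psi:H\to T$ be a surjection onto a nonabelian simple group. There is a unique $i$ with $\psi(M_i)=T$ and $\psi(M_{i+1})=1$.

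For $v$ of depth $i$, let $Z_v$ be the kernel of $M_i$ on the children of $v$. These groups are normal in $M_i$ and conjugate in $H$. Their images under $\psi$ are therefore all trivial or all equal to $T$. Their intersection is $M_{i+1}$, so (∗) shows that the images are trivial. Thus $\psi|_{M_i}$ factors through $M_i/Z_{v_i}$, a normal subgroup of $Q_{v_i}$.

Now take $s$ such surjections with distinct kernels and the same $i$. Together they map $H$ onto $T_1\times\dots\times T_s$. The image of $M_i$ is normal and projects onto each factor, so it is the whole product. By (F1), $s\le3\log_2m_{v_i}$. Sum over $i$. ∎

### A.3 The record of a layer

Let $N'\le N$ be normal subgroups of $H$ with
$$N/N'=A\times\prod_{\alpha\in I}T_\alpha,$$
where $A$ is abelian and each $T_\alpha$ is nonabelian simple. For $p\in\Omega^K$, let $Y(p)$ be the set of $N'$-orbits contained in $Np$. The layer $N/N'$ acts transitively on $Y(p)$.

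For a point $\omega$, let $Z_\omega$ be the kernel of $N$ on the orbit $N\omega$. Define the *active factors* by
$$R(\omega)=\{\alpha:T_\alpha\not\le Z_\omega N'/N'\},\qquad R(p)=\bigcup_{s\le K}R(p_s).$$
Clearly $R(gp)=R(p)$ for $g\in N$.

**Lemma A.2.**

*(a) We have $|R(\omega)|\le3\ell$ and $|I|\le3n$. If $\alpha\notin R(p)$, then $T_\alpha$ acts trivially on $Y(p)$.*

*(b) Put $\mu=2K\ell+1$. There are $a_1,\dots,a_\mu\in N$, with images in $A$, whose images generate a group with the same orbits as $A$ on every $Y(p)$.*

*(c) There is a family $\mathcal C$ of $O(K\ell^2)$ subsets of $I$ with the following property. Every $R\subseteq I$ with $|R|\le3K\ell$ has an ordering $\alpha_1,\dots,\alpha_u$ and sets $C_1,\dots,C_u\in\mathcal C$ such that*
$$C_i\cap\{\alpha_1,\dots,\alpha_i\}=\{\alpha_i\}\qquad(i\le u).\tag{1}$$

*Proof.* (a) A normal subgroup of the layer either contains $T_\alpha$ or projects trivially to it. For $\alpha\in R(\omega)$, the projection $N\to T_\alpha$ therefore factors through the transitive group $N/Z_\omega$. Lemma A.1(c) gives $|R(\omega)|\le3\log_2|N\omega|$.

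The groups $Z_\omega$ have trivial intersection. By (∗), every $\alpha$ is active at some point, and summing over the $N$-orbits gives $|I|\le3n$. If $\alpha\notin R(p)$, then (∗) places $T_\alpha$ in the image of $\bigcap_sZ_{p_s}$. This group fixes every tuple in $Np$.

(b) The group $A$ has at most $n^K$ orbits on the union of the sets $Y(p)$. On each, it induces a regular abelian group of order at most $n^K$. Such a group has fewer than $n^K$ maximal subgroups. Hence $\mu$ independent uniform elements of $A$ generate all these induced groups, except with probability at most $n^{2K}2^{-\mu}\le1/2$.

(c) We use the standard random construction of a selective family (Clementi et al., 2001). For each power of two $h<6K\ell$, draw $O(h\ell)$ subsets, including each element independently with probability $1/h$. If $h/2<|R|\le h$, one such subset meets $R$ in exactly one element with probability at least $1/(2e)$. There are at most $(3n+1)^h$ such sets $R$. With a sufficiently large constant, a union bound gives a family that isolates an element of every nonempty $R$ in the required range.

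Choose $\alpha_u$ isolated in $R$, then $\alpha_{u-1}$ isolated in $R\setminus\{\alpha_u\}$, and so on. ∎

Suppose that elements $\tau_{\alpha,1},\dots,\tau_{\alpha,7}\in T_\alpha$ are specified for each $\alpha$. For $C\in\mathcal C$ and $c\le7$, choose $g_{C,c}\in N$ whose image has component $\tau_{\alpha,c}$ for $\alpha\in C$, and trivial components elsewhere.

The *record* of the layer contains the permutations $a_c$ and $g_{C,c}$, the sets $R(\omega)$, and, for each $\alpha$, a bit vector listing the members of $\mathcal C$ that contain it. It occupies $O(nK\ell^2)$ cells.

Each permutation is stored as a list of its cycles. For every point we also store its position in this list and the start and length of its cycle. A *letter* is an integer power of a stored permutation, and a *word* is a product of letters. Applying one letter to one point takes $O(1)$ look-ups.

## B Detailed Oracle Analysis

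Until Appendix B.3, all queries have length exactly $K$.

### B.1 Removing large alternating factors

**Proposition B.1.** *There are $B=O(K\ell^2)$, a set $\Omega^*\subseteq\Omega$, and a $B$-small group $H^*\le\operatorname{Sym}(\Omega^*)$ such that two tuples in $(\Omega^*)^K$ are $H$-equivalent exactly when they are $H^*$-equivalent. With a table of $O(nK\ell^3)$ cells, the reader can move any $p\in\Omega^K$ to a tuple in $Hp\cap(\Omega^*)^K$ using $O(K^3\ell^3)$ look-ups.*

*Proof.* Put $t=K\ell$. Call a simple group *large* if it is $A_m$ with $m\ge3t+10$. Since $K\le n$, we can choose $B=O(K\ell^2)$ so that $2^B$ exceeds both $(3t+10)!$ and the bound in Lemma A.1(b). In any group of degree at most $n$, every composition factor that is not large then has order at most $2^B$.

Start with the series of Lemma A.1(a), and treat its layers from the top. When layer $j$ is treated, the earlier layers will be $B$-small and the others will be direct products of simple groups. Write $H$ and $\Omega$ for the current group and domain, and $N/N'$ for layer $j$.

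**Supports.** For each large factor $T_\alpha$, let $D_\alpha$ be its natural domain. We identify it with the set of point stabilizers of the natural action, which every automorphism of $T_\alpha$ permutes. Conjugation then gives an action of $H$ on $D=\bigsqcup_\alpha D_\alpha$. An element of $N$ acts on $D_\alpha$ through its component in $T_\alpha$.

Apply (F5) to the stabilizer in $T_\alpha$ of the orbit $N'\omega$. This gives a set $\operatorname{supp}_\alpha(\omega)\subseteq D_\alpha$ of size at most $\ell$, which is empty if $\alpha\notin R(\omega)$. Let $\operatorname{supp}(\omega)$ be the union over the large factors. Uniqueness in (F5) gives
$$\operatorname{supp}(g\omega)=g\operatorname{supp}(\omega)\qquad(g\in H).$$
The support of a tuple is the union of the supports of its entries. It has at most $t$ points in each $D_\alpha$.

We need the following lifting property.

**(†)** Let $Z\subseteq\Omega$ and $S\subseteq D_\alpha$, with $|S|\le t$ and $\operatorname{supp}_\alpha(z)\subseteq S$ for all $z\in Z$. Then every element of $\operatorname{Alt}(D_\alpha\setminus S)\le N/N'$ has a preimage in $N$ that fixes $Z$ pointwise.

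To prove it, let $X$ be the full preimage of this alternating group. For $z\in Z$, the group $X$ preserves $N'z$, so $X=N'X_z$. Thus $X_z$ maps onto the alternating group. Its degree is at least $2t+10$, and (F6) applies.

**The smaller action.** Number each $D_\alpha$ as $\{0,\dots,m_\alpha-1\}$. Put $E_\alpha=\{0,\dots,t-1\}$ and $E=\bigsqcup_\alpha E_\alpha$. Let $H'$ be the setwise stabilizer of $E$. It preserves
$$\Omega'=\{\omega:\operatorname{supp}(\omega)\subseteq E\}.$$

Suppose $p,q\in(\Omega')^K$ and $q=gp$ with $g\in H$. The set $S_\alpha=\operatorname{supp}_\alpha(q)$ lies in both $E_\alpha$ and $gE\cap D_\alpha$, and these two sets have size $t$. Some permutation of $D_\alpha$ fixes $S_\alpha$ pointwise and carries $gE\cap D_\alpha$ onto $E_\alpha$. We make it even, if necessary, by a further transposition outside $E_\alpha$. By (†), it has a preimage that fixes $q$.

Let $h$ be the product of these preimages over the large factors. Then $hg\in H'$ and $hgp=q$. Hence $H$ and $H'$ define the same equivalence on $(\Omega')^K$.

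**The new layers.** Restrict $H'$ and the groups $N_i\cap H'$ to $\Omega'$. The earlier layers become quotients of subgroups of the old ones, so they remain $B$-small. Since $N'\le H'$, the later layers become quotients of the old ones, so they remain direct products of simple groups.

In layer $j$, intersecting with $H'$ replaces each large $T_\alpha$ by its subgroup preserving $E_\alpha$. By (†) with $Z=\Omega'$, restriction to $\Omega'$ kills $\operatorname{Alt}(D_\alpha\setminus E_\alpha)$. What remains of this factor is a quotient of $\operatorname{Sym}(E_\alpha)$. The new layer $j$ is therefore $B$-small.

**Moving the query.** For a large factor of degree $m$, take
$$\tau_{\alpha,1}=(0\ 1\ 2),\qquad \tau_{\alpha,2}=(0\ 1)^{m+1}(2\ 3\ \cdots\ m-1).$$
Both are even. Take all other $\tau_{\alpha,c}$ to be trivial. Store the record of the layer, the degrees $m_\alpha$, and the supports of all points. This takes $O(nK\ell^2)$ cells.

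Conjugating $\tau_{\alpha,1}^{\pm1}$ by powers of $\tau_{\alpha,2}$ gives every cycle $(0\ 1\ x)^{\pm1}$. Every $3$-cycle is a product of boundedly many of these. So an even permutation moving $O(t)$ points is a product of $O(t)$ powers of the two elements.

Order the large factors in $R(p)$ as in (1). At step $i$, read the support of the current tuple in $D_{\alpha_i}$. Choose an even permutation, moving at most $2t+2$ points, that carries this support into $E_{\alpha_i}$. Apply the corresponding word in $g_{C_i,1}$ and $g_{C_i,2}$ to the tuple. By (1), this does not disturb the earlier factors. The set $R(p)$ does not change, so the final tuple lies in $(\Omega')^K$.

There are at most $3K\ell$ steps. Each applies $O(t)$ letters to $K$ points, so the layer costs $O(K^3\ell^2)$ look-ups. Repeating the construction for at most $3\ell$ layers proves the proposition. ∎

### B.2 Stabilizer chains with short words

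In this subsection, $H$ is $B$-small with $B=O(K\ell^2)$.

**The table.** Store a block forest, with arrays giving each node's parent, its number among its siblings, and its children by number. Fix once and for all a list of representatives of the conjugacy classes of primitive groups. Number the children of each node $v$ so that $Q_v$ is a group in this list, and store its degree and position. By (F2), this takes $O(\ell^2)$ bits.

Each $Q_v$ is $B$-small, so (F1) gives $|Q_v|\le2^{3\ell B}$. It therefore has a base of size at most $3\ell B$. If a word fixes $v$, the reader learns its entire action on the children of $v$ by applying it to this base.

Also store the records of the layers in Lemma A.1(a), with the permutations acting on all nodes of the forest. Identify each $T_\alpha$ with a standard copy, and take the generators of (F4) as the $\tau_{\alpha,c}$. By (F4), naming this copy takes $O(B)$ bits. The whole table has $O(nK\ell^3)$ cells.

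**Coordinates in a layer.** Fix a query $p$. Write $R_j$ and $Y_j$ for $R(p)$ and $Y(p)$ in layer $N_j/N_{j+1}$. The reader looks up $R_j$, with the names and bit vectors of its members. It then knows the group
$$F_j=\mathbb Z^\mu\times\prod_{\alpha\in R_j}T_\alpha.$$
Map the $c$-th basis vector of $\mathbb Z^\mu$ to $a_cN_{j+1}$, and include the other factors in the layer. This defines an action of $F_j$ on $Y_j$. The action is transitive by Lemma A.2(a,b).

Let $w$ be a word in letters of layers $j,\dots,d-1$. Define $[w]_j\in F_j$ by deleting the letters of the deeper layers and multiplying the images of the others. The image of $a_c^x$ is $x$ times the $c$-th basis vector. The image of $g_{C,c}^x$ has component $\tau_{\alpha,c}^x$ for $\alpha\in C\cap R_j$, and trivial components elsewhere. Two properties follow.

- **(P1)** The word $w$ acts on $Y_j$ as $[w]_j$ does. Both $N_{j+1}$ and the inactive factors act trivially there.
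- **(P2)** For each $f\in F_j$, the reader can choose a word $\widehat f$ of $O(K^2\ell^3)$ letters of layer $j$ with $[\widehat f\,]_j=f$.

For (P2), use $\mu$ letters for the abelian coordinates. Then order $R_j$ as in (1), and correct the component at $\alpha_i$ with $O(B)$ letters $g_{C_i,c}^{\pm1}$. The earlier components are unaffected, and $|R_j|\le3K\ell$.

A *reduced word from layer $j$* is a word $\widehat f_j\widehat f_{j+1}\cdots\widehat f_{d-1}$ with $f_b\in F_b$. It represents an element of $N_j$ and has $O(K^2\ell^4)$ letters.

**The chain of the query.** List the non-root nodes on the path from the root to $p_1$, then those on the path to $p_2$, and so on. Allow repetitions, and call the list $v_1,\dots,v_L$. Then $L\le K\ell$.

Put $x_i=(v_1,\dots,v_i)$, and let $H_i$ be the stabilizer of this tuple. The group $H_i$ fixes the parent of $v_{i+1}$, which is either a root or $v_i$.

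Let $Y_{ij}$ be the set of $N_{j+1}$-orbits in $N_jx_i$. It is an equivariant image of $Y_j$. Hence $F_j$ acts transitively on it, and (P1) holds there too. Define
$$U_{ij}=\operatorname{Stab}_{F_j}(N_{j+1}x_i),\qquad O_{ij}=(H_i\cap N_j)\,v_{i+1}.$$
In particular, $U_{0j}=F_j$ and $O_{id}=\{v_{i+1}\}$. Let $\mathcal B_{ij}$ be the partition of $O_{ij}$ into orbits of $H_i\cap N_{j+1}$. One of its members is $O_{i,j+1}$.

The map $z\mapsto N_{j+1}(x_i,z)$ identifies $\mathcal B_{ij}$ with the fiber of $Y_{i+1,j}\to Y_{ij}$ above $N_{j+1}x_i$. Indeed, every orbit in this fiber contains a tuple $(x_i,z)$ with $z\in O_{ij}$. Two such tuples lie in one $N_{j+1}$-orbit exactly when their last entries lie in one orbit of $H_i\cap N_{j+1}$. Transitivity of $F_j$ on $Y_{i+1,j}$ and (P1) now give:

- **(P3)** The group $U_{ij}$ acts transitively on $\mathcal B_{ij}$, and the stabilizer of $O_{i,j+1}$ is $U_{i+1,j}$. If a reduced word $w$ from layer $j$ fixes $x_i$, then $[w]_j\in U_{ij}$, and $w$ acts on $\mathcal B_{ij}$ as $[w]_j$ does.

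We say that *stage $i$ is complete* if, for every $j<d$, the reader knows $U_{i+1,j}$ and has a list $S_{ij}=(s_1,\dots,s_{2\ell})$ with these properties:

1. Each $s_b$ is a reduced word from layer $j$ that fixes $x_i$.
2. The reader knows the permutation that $s_b$ induces on the children of the parent of $v_{i+1}$.
3. The *subproducts* $s_{2\ell}^{\varepsilon_{2\ell}}\cdots s_1^{\varepsilon_1}$, with $\varepsilon_b\in\{0,1\}$, carry $O_{i,j+1}$ onto all members of $\mathcal B_{ij}$.

Downward induction on $j$ then shows that every $z\in O_{ij}$ can be written as
$$z=u_ju_{j+1}\cdots u_{d-1}v_{i+1},\tag{2}$$
where $u_b$ is a subproduct of $S_{ib}$. Given the child number of $z$, the reader finds this expression without further look-ups. The word in (2) represents an element of $H_i\cap N_j$ and has $O(K^2\ell^6)$ letters.

**Lemma B.2 (Shortening).** *Suppose stages $0,\dots,i-1$ are complete. Given $j\le d$ and $y\in N_jx_i$, the reader finds a reduced word from layer $j$ that carries $x_i$ to $y$, using $O(K^4\ell^9)$ look-ups.*

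*Proof.* If $j=d$, then $y=x_i$ and the empty word suffices.

Otherwise, work on a copy of $y$. Its first entry lies in $O_{0j}$. Apply the inverse of the word in (2), for stage $0$, to the whole tuple. The first entry becomes $v_1$, and the tuple stays in $N_jx_i$. Its second entry therefore lies in $O_{1j}$. Continuing through all entries gives a word $g$, in letters of layers $j,\dots,d-1$, with $gx_i=y$. This word has $O(K^3\ell^7)$ letters. Each is applied to at most $L$ nodes, at a total cost of $O(K^4\ell^8)$ look-ups.

Compute $f=[g]_j$ and discard $g$. By (P1), $g$ and $\widehat f$ act alike on $Y_{ij}$. Hence
$$\widehat f^{\,-1}y\in N_{j+1}x_i.$$
Apply the same procedure to this tuple with $j+1$ in place of $j$. If it returns $w'$, return $\widehat fw'$. There is one call for each of at most $3\ell$ layers. ∎

The length of the output does not depend on $i$. This is what keeps the next lemma polynomial at every stage.

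**Lemma B.3 (One stage).** *If stages $0,\dots,i-1$ are complete, the reader can complete stage $i$ with $O(K^6\ell^{13})$ look-ups.*

*Proof.* **Lifting.** Let $f\in U_{ij}$. Then $\widehat f^{\,-1}x_i\in N_{j+1}x_i$. Lemma B.2 gives a reduced word $w'$ from layer $j+1$ with $w'x_i=\widehat f^{\,-1}x_i$. The word $w=\widehat fw'$ is reduced, fixes $x_i$, and satisfies $[w]_j=f$. Call it a *lift* of $f$. Evaluating it on a base reveals its action on the children of the parent of $v_{i+1}$. One lift, with this evaluation, costs $O(K^4\ell^9)$ look-ups.

**The next stabilizer.** Treat $j=d-1,\dots,0$ in turn. The reader knows $U_{ij}$ and $O_{i,j+1}$. The group $U_{ij}\cap\mathbb Z^\mu$ needs at most $\mu$ generators, and the quotient of $U_{ij}$ by it has order at most $2^{3K\ell B}$. So $U_{ij}$ has a generating set of size $O(K^2\ell^3)$. Lift each generator.

By (P3), the images of $O_{i,j+1}$ under the group generated by these lifts are exactly the members of $\mathcal B_{ij}$. The reader thus knows $\mathcal B_{ij}$ and its union $O_{ij}$. It also knows how each generator of $U_{ij}$ acts on $\mathcal B_{ij}$. By (P3) again, this determines $U_{i+1,j}$.

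**A short transversal.** Put $m=|\mathcal B_{ij}|\le n$. Suppose a subset $X\subseteq\mathcal B_{ij}$ misses a fraction $\beta$ of $\mathcal B_{ij}$. Averaging over the transitive group induced by $U_{ij}$ gives an $f$ such that $X\cup fX$ misses a fraction at most $\beta^2$.

Start with $X=\{O_{i,j+1}\}$ and repeat this $2\ell$ times. The number of members still missed is at most
$$m(1-1/m)^{4^\ell}\le ne^{-n}<1.$$
Lifts of the $2\ell$ chosen elements form the list $S_{ij}$.

The stage uses $O(K^2\ell^4)$ lifts in total, which gives the stated cost. ∎

### B.3 Proof of Theorem 1

Apply Proposition B.1, and build the table of Appendix B.2 for $H^*$. The reader first moves its query into $(\Omega^*)^K$. The $H^*$-orbit of the result depends only on the original $H$-orbit. It remains to find a canonical member of this $H^*$-orbit.

The roots and depths of the entries of a tuple are constant on its orbit. Within the orbit, a tuple is therefore determined by the child numbers of $v_1,\dots,v_L$. We select the tuple for which this sequence is lexicographically least.

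For $i=0,\dots,L-1$, complete stages $0,\dots,i$ from scratch for the current tuple. The reader then knows $O_{i0}=H_iv_{i+1}$. This is exactly the set of possible next nodes among tuples in the orbit that begin with $x_i$. Choose its least member, and apply the word in (2), with $j=0$, to the current tuple. This preserves $x_i$ and minimizes the next child number. After $L$ rounds, the tuple is canonical.

There are at most $L^2$ stage computations. By Lemma B.3, they cost $O(K^8\ell^{15})$ look-ups, which dominates all other costs. The table has $O(nK\ell^3)$ cells, or $O(nK\ell^4)$ bits.

Finally, store such a table for $K$ and for each power of two below $K$. This increases the size by a constant factor. For a query of length $k$, use the least stored length that is at least $k$; it is less than $2k$. Pad the query by repeating its last entry, and remove the padding from the answer. ∎

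### B.4 Proof of Theorem 2

By the proof of Lemma A.1(b), every composition factor has order at most $\Delta!$. We can therefore omit Appendix B.1 and use the given forest. All groups $Q_v$ and $T_\alpha$ have bounded order, so computations inside them take constant time.

The abelian part of a layer is a product of groups of prime order at most $\Delta$. We may thus replace $\mathbb Z^\mu$ by $(\mathbb Z/\Delta!\,\mathbb Z)^\mu$. Then $F_j$ is a permutation group on $O(K\ell)$ points, through the regular actions of its factors.

To compute $U_{i+1,j}$, adjoin the at most $\Delta$ members of $\mathcal B_{ij}$ to these points and take a point stabilizer in $U_{ij}$. The Schreier–Sims algorithm does this, and removes redundant generators, in time polynomial in $K\ell$ (Seress, 2003). The doubling step searches a group of order at most $\Delta!$, keeping a preimage of each element. Orderings as in (1) are found by scanning $\mathcal C$. All other steps manipulate words of polynomial length. With the padding of Appendix B.3, this proves the query bound.

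For preprocessing, we use the standard polynomial-time algorithms for chief series, normal closures, kernels and preimages (Seress, 2003). The abelian part of $N/J(N)$ is $N/[N,N]N^q$, where $q$ is the product of the primes up to $\Delta$. The nonabelian simple quotients of $N$ are its conjugation actions on those nonabelian simple chief factors on which it induces only inner automorphisms. These factors have bounded order. We thus obtain the homomorphism onto each layer explicitly, and from it the next term of the series, the sets $R(\omega)$, and the required preimages.

Make the choices in Lemma A.2(b,c) at random. Increasing $\mu$ and $|\mathcal C|$ by constant factors brings the total failure probability below $1/n$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

**The equations.** Put $h=\lceil32r\ln(m+2)\rceil+9$, with $m$ large enough that $h\le m$. Over $\mathbb F_2$, take variables $x_0,\dots,x_m,y_1,\dots,y_h$ and equations
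$$x_{i-1}+x_i+y_{a_i}=b_i\qquad(i\in[m]).$$
Let $M$ be the coefficient matrix. We choose $a_1,\dots,a_m\in[h]$ so that, for all $z\in\mathbb F_2^m$,
$$|M^{\mathsf T}z|\le2r\quad\Longrightarrow\quad|z|<h,\tag{3}$$
where $|\cdot|$ is Hamming weight.

Draw the $a_i$ independently and uniformly. The $x$-part of $M^{\mathsf T}z$ does not depend on them, and it determines $z$. Hence at most $(m+2)^{2r}$ vectors $z$ have an $x$-part of weight at most $2r$. There are also at most $(m+2)^{2r}$ possible $y$-parts of weight at most $2r$.

The $y$-part is a sum of $|z|$ independent uniform unit vectors. If $|z|\ge h$, Fourier inversion bounds the probability of any given value by
$$2^{-h}\sum_{S\subseteq[h]}\Bigl|1-\frac{2|S|}{h}\Bigr|^{h}\le2^{-h}+2e^{-h/8}\le3e^{-h/8}.$$
The first inequality splits the terms according to whether $|1-2|S|/h|\le1/2$, and uses Hoeffding's inequality for the rest. Since $3(m+2)^{4r}e^{-h/8}<1$, some choice satisfies (3). Fix it.

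**The graphs.** For each $b\in\mathbb F_2^m$, define a graph $G_b$ on a common vertex set.

- Each variable $v$ has two vertices, $(v,0)$ and $(v,1)$.
- Equation $i$ has four vertices $(i,\xi,\eta)$, with $\xi,\eta\in\mathbb F_2$. Such a vertex is adjacent to $(x_{i-1},\xi)$, $(y_{a_i},\eta)$ and $(x_i,b_i+\xi+\eta)$.
- Any two consecutive variables in the list $x_0,y_1,\dots,y_h,x_m$ have a connector vertex, adjacent to their four vertices.

The feature of a vertex names its variable, equation or connector. The path $P$ visits $(x_0,0),(y_1,0),\dots,(y_h,0),(x_m,0)$ through the connectors. Thus $n=6m+3h+3\le12m$ and $k=2h+3$. The label is $\sum_ib_i$.

**Marking determines the label.** Call the marked vertex $(x_0,0)$ *reached*. Call a vertex of $x_i$ reached if it has a neighbor in equation $i$ that is adjacent both to a reached vertex of $x_{i-1}$ and to the marked vertex of $y_{a_i}$. By induction, the only reached vertex of $x_i$ is $(x_i,b_1+\dots+b_i)$.

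A stable diagonal color determines the feature and marks of its vertex, and the multiset of diagonal colors of its neighbors. By another induction, it determines whether the vertex is reached. The last vertex of $P$ is reached exactly when the label is zero. So $\Psi_{\rm PM}$ determines the label.

**One entry depends on few bits.** Let $w$ assign a bit to each variable. Define a relabeling $\pi_w$ that fixes the connectors and maps
$$(v,\xi)\mapsto(v,\xi+w_v),\qquad(i,\xi,\eta)\mapsto(i,\xi+w_{x_{i-1}},\eta+w_{y_{a_i}}).$$
Then $\pi_wG_b=G_{b+Mw}$.

Fix an address $u\in[n]^r$. There is a set $Z$ of at most $2r$ variables such that $\pi_w$ fixes $u$ whenever $w$ vanishes on $Z$. By equivariance, $C_{G_b}(u)$ depends only on the coset of $b$ modulo
$$W=\{Mw:w|_Z=0\}.$$
The space $W^\perp$ consists of the vectors $z$ for which $M^{\mathsf T}z$ is supported in $Z$. By (3), they all have weight less than $h$.

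The average weight in a binary linear space is half the size of the union of its supports. For $W^\perp$, this union therefore has fewer than $2h$ coordinates. These coordinates of $b$ determine its coset modulo $W$, and hence the entry $C_{G_b}(u)$.

**Conclusion.** Fix the reader's random choices, and let $b$ be uniform. Each look-up can be answered by revealing fewer than $2h$ bits of $b$. After at most $m/(2h)$ look-ups, some bit is still unrevealed. The label is then uniform given everything the reader has seen. Since $m/(2h)\ge cn/(r\log n)$ for an absolute constant $c>0$, the theorem follows. ∎

### C.2 Proof of Proposition 5

Put $m=n/2$, $s=K-1$ and $\Omega=[m]\times\mathbb F_2$. For each linear map $f:\mathbb F_2^s\to\mathbb F_2^{m-s}$, let the vectors $w=(z,f(z))$ act by $(i,\xi)\mapsto(i,\xi+w_i)$. For $i>s$, the $K$-tuples
$$\bigl((1,0),\dots,(s,0),(i,0)\bigr)\quad\text{and}\quad\bigl((1,z_1),\dots,(s,z_s),(i,0)\bigr)$$
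lie in one orbit exactly when $f(z)_{i-s}=0$. The orbits on $K$-tuples therefore determine $f$, so different maps need different tables. There are $2^{s(m-s)}$ maps, and $s(m-s)\ge(K-1)n/4$. ∎
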